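\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\takeaway}[2]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{\textit{Takeaway #1.}} #2}}\medskip}

\title{Optimal All-to-All Delay for Mixture-of-Experts Inference\\ under Arbitrarily Correlated Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mixture-of-Experts (MoE) inference, every batch triggers an all-to-all exchange and cannot proceed until its last token is delivered. The minimum time for one known traffic matrix is classical. A serving cluster, however, faces a stream of random matrices whose entries may be strongly correlated.

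We determine the optimal worst-case delay for such a stream. Suppose that $n$ GPUs share a non-blocking switch at load $\rho<1$, that batches are independent, and that a batch puts at most $K$ tokens on any port. For every distribution of batches, we give an online schedule that completes each batch in expected time $O(K\log n/(1-\rho))$. The bound holds for all $n$ and $\rho$, and it is tight in all three parameters. Earlier bounds that are logarithmic in $n$ carry a higher power of $1/(1-\rho)$, even for the delay of single tokens under independent uniform traffic.

We also show that correlation has an unavoidable price. As $\rho\to1$, the optimal worst-case backlog is $Kn\sqrt{\log n}/(1-\rho)$, up to a factor $O(\sqrt{\log\log n})$. Thus the scaling $n/(1-\rho)$ that Shah, Tsitsiklis and Zhong conjectured for independent arrivals does not extend to correlated ones.
\end{abstract}

\section{Introduction}

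An MoE layer sends each token to the GPUs that host its experts. The resulting all-to-all exchange ends in a barrier and accounts for a large share of inference time. Li et al.~\cite{aurora} asked how small this time can be made by choosing the deployment and the order of transmissions. Their system, Aurora, models the network as one big switch. On a homogeneous cluster it sends a known traffic matrix in time equal to the largest row or column sum, and it places experts to make that sum small.

This settles the case of a single matrix. In service, each batch has its own matrix, which is revealed only when the gate has run. Li et al.\ examine unpredictable requests by simulation and leave adaptive scheduling open. Two difficulties appear once the matrices are random.

The first is \emph{lost capacity}. Write $\eps=1-\rho$. If we collect traffic for $T$ slots and then send it optimally, we wait for the busiest port, whose load exceeds its mean by about $\sqrt{T\log n}$. The spare capacity $\eps T$ covers this loss only when $T$ is of order $\log n/\eps^2$. A single link, by comparison, has delay of order $1/\eps$. Closing this gap for large switches has been the subject of a long line of work (Table~\ref{tab}).

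The second is \emph{correlation}. Tokens of one batch tend to prefer the same experts, and top-$k$ routing sends one token to several GPUs. The methods in Table~\ref{tab} that improve on $1/\eps^2$ assume independent matrix entries, and the most recent ones also assume equal rates.

We overcome both difficulties. Our main theorem gives batch delay $O(K\log n/\eps)$ for every distribution of batches. Even $n$ disjoint links can require this much. In the worst case, therefore, contention between senders and receivers costs only a constant factor. Our second theorem shows that for the backlog, which measures the delay of an average token, correlation costs a factor of about $\sqrt{\log n}$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Traffic & Backlog & Batch delay\\
\midrule
Neely et al.~\cite{nmc} & independent & $O(n\log n/\eps^2)$ & \\
Shah et al.~\cite{swz} & independent & $O(n/\eps+n^3)$ & \\
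Xu, Zhong~\cite{xz} & independent, uniform & $O(n\log(n/\eps)/\eps^{4/3})$ & \\
Ameen, Wang~\cite{aw} & independent, uniform & $O(n\log(n/\eps)/\eps^{1+\delta})$ & \\
Liang, Modiano~\cite{lm} & light-tailed batches & & $O(\log n)$, $\eps$ fixed\\
\midrule
Theorem~\ref{thm:main} & any rates, correlated & $O(n\log n/\eps)$ & $\Theta(\log n/\eps)$\\
Theorem~\ref{thm:backlog}, $\eps\to0$ & any rates, correlated & $n(\log n)^{1/2+o(1)}/\eps$ & \\
\bottomrule
\end{tabular}
\caption{Bounds for an $n\times n$ switch with $K=O(1)$. Here $\delta>0$ is any constant.}\label{tab}
\end{table}

\section{Preliminaries}

We describe the traffic (\S\ref{sec:model}), the metrics (\S\ref{sec:metrics}) and the tools that we use (\S\ref{sec:prereq}).

\subsection{MoE Traffic on a Big Switch}\label{sec:model}

Each of $n\ge2$ GPUs has a sending port and a receiving port. In one time slot, the switch transmits tokens along a matching between senders and receivers. For a matrix $Z$ indexed by sender--receiver pairs, $\partial Z$ denotes the vector of its row and column sums. We call $(\partial Z)_x$ the \emph{load} of port $x$.

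Traffic comes from finitely many independent \emph{sources}, such as colocated models. At the end of each slot, each source draws a nonnegative integer matrix from its own fixed distribution, independently of the past. A nonzero matrix is a \emph{batch}. Let $A(t)$ be the sum of the matrices drawn in slot $t$, and let $\lambda=\E A(t)$. For an integer $K\ge1$, the traffic is a \emph{$(K,\eps)$-workload} if every batch has all loads at most $K$ and $\partial\lambda\le1-\eps$.

Nothing is assumed about the dependence among the entries of a batch. The classical model with independent Bernoulli entries is the case $K=1$ with one source per pair.

\subsection{Metrics}\label{sec:metrics}

The system starts empty. The delay of a batch is the time from its arrival until its last token is sent. The \emph{batch delay} of a policy is the long-run average (limit superior) of the expected number of unfinished batches, divided by the arrival rate of batches. The \emph{backlog} is the long-run average of the expected number of waiting tokens. An online policy knows the distributions, but not the future arrivals.

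\subsection{Prerequisites}\label{sec:prereq}

Logarithms are natural, and $c,C$ are positive absolute constants.

\para{Padding.} For the upper bounds we may assume $\eps\le1/2$. Give every port of mean load below $1/4$ a private imaginary partner, and simulate a source that puts one dummy token on this pair with probability $1/4$. The port set $V$ now has size $N$ with $4\le N\le4n$, and
\begin{equation}\label{eq:pad}
1/4\le(\partial\lambda)_x\le1-\eps\qquad(x\in V).
\end{equation}
A schedule for the padded system restricts to one for the original system.

\para{Notation.} Let $\chi_x=1$ for senders and $\chi_x=-1$ for receivers. Products of vectors are entrywise. Orient each pair $e=(u,v)$ of ports from sender to receiver, or arbitrarily if both are on the same side. For $f\in\mathbb R^V$ put $\nabla_ef=f_u-f_v$. For weights $w\ge0$ on pairs, let $\TV_w(f)=\sum_ew_e|\nabla_ef|$, and let $L_w$ be the Laplacian, so that $\ip f{L_wf}=\sum_ew_e(\nabla_ef)^2$. Its pseudoinverse is $L_w^+$. The \emph{routing noise} is
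\[
G(t)=\chi\,\partial(A(t)-\lambda),\qquad\text{so that}\qquad \ip{G(t)}f=\sum_e(A_e(t)-\lambda_e)\nabla_ef .
\]
We drop $t$ when discussing one slot. A variable in $[0,K]$ has variance at most $K$ times its mean, so $\E G_x^2\le K$. We write $\Delta Y(t)=Y(t)-Y(t-1)$.

\para{Standard facts.} Besides the minimax theorem and the inequalities of Bernstein and Ville, we use the following.
\begin{enumerate}
\item[(F1)] (K\H onig.) A nonnegative integer matrix $S$ can be sent in $\|\partial S\|_\infty$ slots.
\item[(F2)] (Integrality of flows.) A real matrix can be rounded so that every entry and every load goes to its floor or its ceiling.
\item[(F3)] (Separation.) Let $w\ge0$ be a matrix and $\xi\ge0$. If $\ip Wf\le\TV_w(f)+\xi\|f\|_1$ for all $f$, then some $Z$ with $|Z|\le w$ satisfies $\|W-\chi\partial Z\|_\infty\le\xi$. Indeed, the right side is the support function of the set of such $W$.
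\item[(F4)] (Tropp~\cite[Lemma 3.4]{tropp}.) Independent random symmetric matrices $Y_i$ satisfy $\E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\E e^{Y_i}$.
\item[(F5)] (Kingman~\cite{kingman}.) If $Y_1,Y_2,\dots$ are i.i.d.\ with negative mean, then $\E\sup_{k\ge0}\sum_{j\le k}Y_j\le\operatorname{Var}Y_1/(2|\E Y_1|)$. Hence, if they are identically distributed and independent within each residue class modulo $m$, the bound holds with an extra factor $m$.
\end{enumerate}

\section{Overview}

\para{Inputs.} Our policies use $K$, $\eps$, the mean matrix $\lambda$ and the covariance matrix of the port loads.

\para{Batch delay.} The main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all $n\ge2$, $K\ge1$ and $\eps\in(0,1)$, every $(K,\eps)$-workload has an online policy under which each batch, conditioned on its arrival slot and contents, has expected delay at most $CK\log n/\eps$.
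\item[(b)] For all $n,K\ge2$ and $\eps\le c$, there is a $(K,\eps)$-workload on which every policy has batch delay at least $cK\log n/\eps$.
\end{enumerate}
\end{theorem}

A token waits no longer than its batch, so (a) also gives backlog $O(Kn\log n/\eps)$.

\para{Backlog.} In heavy traffic, the right exponent of $\log n$ for the backlog is $1/2$.

\begin{theorem}\label{thm:backlog}
Let $n\ge3$ and $K\ge2$.
\begin{enumerate}
\item[(a)] For each $\lambda_0>0$ there is $\eps_0=\eps_0(n,K,\lambda_0)>0$ such that the following holds for $\eps\le\eps_0$. Every $(K,\eps)$-workload whose positive rates $\lambda_e$ are all at least $\lambda_0$ has an online policy with backlog at most $CKn\sqrt{\log n\log\log n}/\eps$.
\item[(b)] For every $\eps\le1/(16\sqrt{\log_2n})$, there is a $(K,\eps)$-workload on which every policy has backlog at least $cKn\sqrt{\log n}/\eps$. Its positive rates are at least $1/(2\log_2n)$.
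\end{enumerate}
\end{theorem}

Both lower bounds hold even for policies that know the future.

\para{Method.} To avoid losing capacity, a port that receives too much traffic must carry the surplus forward by holding tokens back. A held token affects two ports. The surpluses must therefore be the net outflows of a flow on the traffic graph, and a short delay requires this flow to be small on every pair.

In \S\ref{sec:energy} we show that the noise can be carried by a flow of low electrical energy, whatever the correlations. In \S\ref{sec:batch} we use this to keep the flow bounded online, and we realize it with recently arrived tokens. We then treat other cluster types (\S\ref{sec:hetero}), the backlog (\S\ref{sec:backlog}) and the lower bounds (\S\ref{sec:lower}).

\section{The Energy of Routing Noise}\label{sec:energy}

\para{Solution overview.} We first bound the energy when all ports count equally (\S\ref{sec:equal}). The scheduler must favor ports that are falling behind, so we then allow arbitrary weights on ports (\S\ref{sec:weights}).

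\subsection{Correlation costs one logarithm}\label{sec:equal}

\begin{lemma}\label{lem:entropy}
Let $E'$ be a set of sender--receiver pairs with both ends in $U\subseteq V$. Put $w=\lambda1_{E'}$ and $g=\chi\partial((A-\lambda)1_{E'})$. Then
\[
\E\ip g{L_w^+g}\le K|U|\log|U| .
\]
Consequently, $\E\ip gf\le\big(K|U|\log|U|\cdot\E\ip f{L_wf}\big)^{1/2}$ for every $f$ that may depend on $A$.
\end{lemma}

\begin{proof}
Let $h$ be a fixed probability vector, and let $a$ be the matrix of one source, restricted to $E'$. Then $\sum_ea_e(h_u+h_v)=\sum_xh_x(\partial a)_x\le K$. By Cauchy--Schwarz,
\[
\Big(\sum_ea_e\nabla_eh\Big)^2\le K\sum_ea_e\frac{(\nabla_eh)^2}{h_u+h_v},
\]
where pairs with $h_u=h_v=0$ are omitted. Variances add over sources, and the logarithmic mean is at most the arithmetic mean. Hence
\begin{equation}\label{eq:fisher}
\E\ip gh^2\le K\sum_ew_e\frac{(\nabla_eh)^2}{h_u+h_v}\le\frac K2\sum_ew_e\,\nabla_eh\,\nabla_e\log h .
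\end{equation}

For $x\in U$ and $s>0$, let $h^x_s=e^{-sL_w}1_x$. This is a probability vector that is positive exactly on the component of $x$. For $h=h^x_s$, the last sum in \eqref{eq:fisher} is the derivative in $s$ of the entropy of $h^x_s$. That entropy starts at $0$ and never exceeds $\log|U|$. Since $g$ is orthogonal to the kernel of $L_w$,
\[
\E\ip g{L_w^+g}=2\int_0^\infty\E\|e^{-sL_w}g\|_2^2\,ds=2\sum_{x\in U}\int_0^\infty\E\ip g{h^x_s}^2\,ds\le K|U|\log|U| .
\]
The second claim follows from Cauchy--Schwarz.
\end{proof}

\subsection{One graph serves all port weights}\label{sec:weights}

For a positive vector $\beta\in\mathbb R^V$, write $|\beta|=\sum_x\beta_x$ and $\beta_e=\beta_u+\beta_v$. For weights $\mu$ on pairs, let
\[
\mathcal E_{\mu,\beta}(f)=\sum_e\mu_e\frac{(\nabla_ef)^2}{\beta_e}.
\]
We want Lemma~\ref{lem:entropy} with $|\beta|$ in place of the number of ports. For $\mu=\lambda$ this fails when a port of large weight has many neighbors of small weight. We repair it by joining such neighbors to each other.

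\begin{lemma}\label{lem:weights}
There are weights $\mu\ge0$ on pairs of ports, with total at most $2$ at each port and with $\TV_\mu\le2\TV_\lambda$, such that for all $\beta>0$, all $\alpha>0$ and every $f$ that may depend on $A$,
\[
\E\ip Gf\le\alpha\,\E\,\mathcal E_{\mu,\beta}(f)+\frac{20K\log N}{\alpha}\,|\beta| .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of weights $\mu=\lambda+\nu$ such that $\nu\ge0$ has total at most $1$ at each port and can be routed as a multicommodity flow in the undirected graph with capacities $\lambda$. This set is compact and convex. Routability gives $\TV_\nu\le\TV_\lambda$, so every $\mu\in\mathcal M$ has the first two properties and has the same components as $\lambda$. Define
\[
\Gamma(\mu,\beta)=\sup_f\ \E\big[2\ip Gf-\mathcal E_{\mu,\beta}(f)\big]=\E\ip G{L_{\mu/\beta}^+G},
\]
where $\mu/\beta$ denotes the weights $\mu_e/\beta_e$.

\para{1. A graph for a given $\beta$.} Let $\bar\beta_x$ be the least power of two that is at least $\max(\beta_x,|\beta|/N)$. Then $|\bar\beta|\le4|\beta|$, and $\bar\beta$ takes at most $\log_2N+2$ values. The \emph{level} of a pair is the smaller value of $\bar\beta$ at its ends. Pairs of level $b$ lie in $V_b=\{x:\bar\beta_x\ge b\}$.

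For a port $u$ and a level $b<\bar\beta_u$, let $I_{u,b}=\{v:\bar\beta_v=b,\ \lambda_{uv}>0\}$. We consider only those $(u,b)$ for which this set is nonempty. Put
\[
m_{u,b}=\sum_{v\in I_{u,b}}\lambda_{uv},\qquad G_{u,b}=\chi_u\sum_{v\in I_{u,b}}(A_{uv}-\lambda_{uv}),\qquad f^b_u=\frac1{m_{u,b}}\sum_{v\in I_{u,b}}\lambda_{uv}f_v .
\]
At all other ports put $f^b_x=f_x$. For each $(u,b)$ and each unordered pair $v\ne v'$ in $I_{u,b}$, add $\lambda_{uv}\lambda_{uv'}/m_{u,b}$ to $\nu_{vv'}$, and route this amount through $u$. This uses at most $\lambda_{uv}$ of the pair $uv$, so $\mu=\lambda+\nu\in\mathcal M$. We have
\begin{equation}\label{eq:split}
\ip Gf=\sum_b\ \sum_{e\text{ of level }b}(A_e-\lambda_e)\nabla_ef^b+\sum_{(u,b)}G_{u,b}\,(f_u-f^b_u).
\end{equation}

Let $X_b=\E\sum_{e\text{ of level }b}\lambda_e(\nabla_ef^b)^2$ and $X_{u,b}=\E\sum_{v\in I_{u,b}}\lambda_{uv}(f_u-f_v)^2$. By Lemma~\ref{lem:entropy}, the term of level $b$ in \eqref{eq:split} has mean at most $(K|V_b|\log N\cdot X_b)^{1/2}$. Since $\E G_{u,b}^2\le Km_{u,b}$, the term $(u,b)$ has mean at most $(KX_{u,b})^{1/2}$, by Cauchy--Schwarz and Jensen. The identity
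\[
\sum_{v\in I_{u,b}}\lambda_{uv}(f_v-f^b_u)^2=\sum_{\{v,v'\}\subseteq I_{u,b}}\frac{\lambda_{uv}\lambda_{uv'}}{m_{u,b}}(f_v-f_{v'})^2
\]
expresses $X_b$ through the pairs of $\mu$ on which $\bar\beta$ equals $b$ at both ends. The terms $X_{u,b}$ use the remaining pairs, once each. Therefore
\[
\sum_b\frac{X_b}{2b}+\sum_{(u,b)}\frac{X_{u,b}}{2\bar\beta_u}\le\E\,\mathcal E_{\mu,\bar\beta}(f)\le\E\,\mathcal E_{\mu,\beta}(f).
\]
Moreover,
\[
\log N\sum_b2b|V_b|+\sum_{(u,b)}2\bar\beta_u\le\big(4\log N+2(\log_2N+1)\big)|\bar\beta|\le40|\beta|\log N .
\]
Cauchy--Schwarz now gives $\E\ip Gf\le(40K|\beta|\log N\cdot\E\,\mathcal E_{\mu,\beta}(f))^{1/2}$. Hence $\Gamma(\mu,\beta)\le40K|\beta|\log N$.

\para{2. A graph for all $\beta$.} The function $\Gamma$ is continuous, because the kernel of $L_{\mu/\beta}$ is fixed. It is convex in $\mu$, as a supremum of affine functions. It is concave in $\beta$, because the expression under the supremum is jointly concave in $(f,\beta)$. Apply the minimax theorem on $\mathcal M\times\{\beta:|\beta|=1,\ \beta\ge1/(2N)\}$. It gives one $\mu$ with $\Gamma(\mu,\beta)\le40K\log N$ for all these $\beta$.

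The function $\Gamma$ is also increasing and homogeneous of degree one in $\beta$. So for every $\beta>0$,
\[
\Gamma(\mu,\beta)\le\Gamma(\mu,\beta+|\beta|/N)\le80K|\beta|\log N .
\]
Substituting $2\alpha f$ for $f$ in the definition of $\Gamma$ completes the proof.
\end{proof}

\takeaway{1}{For any correlations, the noise has energy $O(K\log N)$ per unit of port weight. One auxiliary graph achieves this for all weights at once.}

\section{Batch Delay on Homogeneous Clusters}\label{sec:batch}

This section proves Theorem~\ref{thm:main}(a). Fix $\mu$ from Lemma~\ref{lem:weights}, and set
\[
\eta=\frac\eps{16},\qquad D=\frac{640K\log N}\eta,\qquad\theta=\frac\eta{64K},\qquad T=\lceil272D\rceil,\qquad\tau=\Big\lceil\frac{256T}\eps\Big\rceil .
\]

\para{Solution overview.} We first maintain a signed matrix $Q(t)$, the \emph{virtual stock}, whose changes cancel the overloads of the ports (\S\ref{sec:virtual}). It is only a bookkeeping device, since a pair with a small rate may have no tokens to hold. We then reproduce the loads of $Q$ with real tokens from the last $T$ slots (\S\ref{sec:real}).

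\subsection{Absorbing the noise in a bounded virtual stock}\label{sec:virtual}

\begin{lemma}\label{lem:virtual}
One can compute online matrices $Q(t)$, with $Q(0)=0$, and declare some slots to be \emph{restarts}, so that:
\begin{enumerate}
\item[(i)] $|Q(t)|\le T\lambda/4$ entrywise;
\item[(ii)] $\partial(A(t)-\Delta Q(t))\le1-\eps/2$ whenever $t$ is not a restart;
\item[(iii)] after each restart, the process evolves as it does from time $0$, independently of the past, and with probability at least $1/2$ the next $\tau$ slots contain no restart.
\end{enumerate}
\end{lemma}

\begin{proof}
We run mirror ascent on $\Omega=\{(f,\beta):|f_x|\le\beta_x,\ \beta_x\ge1\text{ for all }x\}$. The vector $f$ encodes the stored surplus, and $\beta_x$ grows when port $x$ falls behind.

\para{1. The update.} For $\omega=(f,\beta)\in\Omega$, let $y_e=\nabla_ef/\beta_e$ and $z_e=\nabla_e\beta/\beta_e$. Both lie in $[-1,1]$. Define the convex function
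\[
R(\omega)=D\sum_e\mu_e\frac{(\nabla_ef)^2+(\nabla_e\beta)^2}{\beta_e}+\frac1\theta\sum_x(\beta_x\log\beta_x-\beta_x).
\]
Its Bregman divergence $B(\omega',\omega)=R(\omega')-R(\omega)-\ip{\nabla R(\omega)}{\omega'-\omega}$ equals $B_1+B_2$, where
\[
B_1=D\sum_e\mu_e\beta'_e\big[(y'_e-y_e)^2+(z'_e-z_e)^2\big],\qquad
B_2=\frac1\theta\sum_x\Big(\beta'_x\log\frac{\beta'_x}{\beta_x}-\beta'_x+\beta_x\Big).
\]
Start from $\omega^\circ=(0,\mathbf1)$. In slot $t$, with $\omega=\omega(t-1)$, choose by a fixed rule
\begin{equation}\label{eq:update}
\omega'\in\arg\max_{\omega'\in\Omega}\ \big\{\ip{G(t)}{f'}-\eta|\beta'|-B(\omega',\omega)\big\}.
\end{equation}
The maximum exists because $B_2$ grows superlinearly. If $\max_x\beta'_x\le N^{60}$, put $\omega(t)=\omega'$. Otherwise declare a restart and put $\omega(t)=\omega^\circ$.

\para{2. Proof of (i) and (ii).} Let $W(t)$ and $d(t)$ be the gradients of $R$ in $f$ and in $\beta$ at $\omega(t)$. For any vector $g$,
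\[
\ip Wg=2D\sum_e\mu_ey_e\nabla_eg\le4D\,\TV_\lambda(g).
\]
By (F3), $W=\chi\partial Z$ for some $Z$ with $|Z|\le4D\lambda$. We take $Z=0$ at $\omega^\circ$. Next,
\[
d_x=D\sum_{e\ni x}\mu_e(\pm2z_e-y_e^2-z_e^2)+\theta^{-1}\log\beta_x .
\]
The first term lies in $[-8D,2D]$ and the second in $[0,6D]$, so $|d_x|\le8D$. Define
\[
Q_{uv}(t)=Z_{uv}(t)+4\lambda_{uv}\big(d_u(t)+d_v(t)\big).
\]
Then $|Q|\le68D\lambda$, which gives (i).

Suppose that $t$ is not a restart, and let $p=G(t)-\Delta W(t)$ be the part of the noise that was not stored. The objective of \eqref{eq:update} has gradient $(p,\,-\eta\mathbf1-\Delta d)$ at $\omega(t)$. Both directions $(\pm1_x,1_x)$ keep us in $\Omega$, so optimality gives
\[
\Delta d_x\ge|p_x|-\eta\qquad(x\in V).
\]
Write $\Lambda=\partial\lambda$. Then $\partial(A-\Delta Z)=\Lambda+\chi p$, and \eqref{eq:pad} yields
\begin{equation}\label{eq:load}
\partial(A-\Delta Q)_x\le\Lambda_x+|p_x|-4\Lambda_x(|p_x|-\eta)+4\Lambda_x\eta\le1-\eps+8\eta .
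\end{equation}
This is (ii).

\para{3. The one-step inequality.} We claim that for fixed $\omega\in\Omega$, and any $\omega'\in\Omega$ that may depend on $A$,
\begin{equation}\label{eq:key}
\E\ip G{f'}\le\E\big[B(\omega',\omega)+\eta|\beta'|\big].
\end{equation}
Let $\hat\omega=(\hat f,\hat\beta)$ be the midpoint of $\omega$ and $\omega'$, so that $\hat\beta\ge\beta/2$. Write $B_i=B_i(\omega',\omega)$ and $\hat B_i=B_i(\hat\omega,\omega)$. Convexity gives $\hat B_i\le B_i/2$. Put $s_x=\hat f_x/\hat\beta_x\in[-1,1]$. Since $\E G=0$,
\begin{equation}\label{eq:two}
\tfrac12\E\ip G{f'}=\E\ip G{\hat f}=\E\ip G{s\beta-f}+\E\ip G{s(\hat\beta-\beta)} .
\end{equation}

Consider the first term on the right. For $e=(u,v)$,
\[
\frac{\nabla_e(s\beta)}{\beta_e}=\frac{s_u-s_v}2+z_e\frac{s_u+s_v}2,\qquad
\hat y_e=\frac{s_u-s_v}2+\hat z_e\frac{s_u+s_v}2 .
\]
Hence $|\nabla_e(s\beta-f)|\le\beta_e(|\hat y_e-y_e|+|\hat z_e-z_e|)$. Together with $\beta_e\le2\hat\beta_e$, this gives $\mathcal E_{\mu,\beta}(s\beta-f)\le4\hat B_1/D$. By Lemma~\ref{lem:weights} with $\alpha=D/4$, the first term is at most $\E\hat B_1+\eta|\beta|/8$.

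For the second term, we use the Fenchel inequality
\[
\gamma(\hat b-b)\le\big(\hat b\log(\hat b/b)-\hat b+b\big)+b\,(e^\gamma-1-\gamma)
\]
at each port, with $\gamma=2\theta s_xG_x$. Here $e^\gamma-1-\gamma\le2\cosh(2\theta G_x)-2$. The variable $G_x$ is a sum of independent centered terms bounded by $K$, it has variance at most $K$, and $2\theta K\le1$. So $\E e^{\pm2\theta G_x}\le e^{4\theta^2K}\le1+8\theta^2K$. After dividing by $2\theta$, we find that the second term is at most
\[
\tfrac12\E\hat B_2+8\theta K|\beta|=\tfrac12\E\hat B_2+\eta|\beta|/8 .
\]

Thus \eqref{eq:two} gives $\E\ip G{f'}\le\E[B_1+B_2/2]+\eta|\beta|/2$. Finally, $\sum_x(\sqrt{\beta'_x}-\sqrt{\beta_x})^2\le\theta B_2$, so $|\beta|\le2|\beta'|+2\theta B_2$. Since $\eta\theta\le1/2$, this proves \eqref{eq:key}.

\para{4. Proof of (iii).} Let $\Psi(\omega)=B(\omega^\circ,\omega)\ge0$. Apply the optimality condition of \eqref{eq:update} in the direction $\omega^\circ-\omega'$, and use the identity
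\[
\ip{\nabla R(\omega)-\nabla R(\omega')}{\omega^\circ-\omega'}=\Psi(\omega')+B(\omega',\omega)-\Psi(\omega).
\]
The result is
\[
\Psi(\omega')-\Psi(\omega)\le\ip G{f'}-\eta|\beta'|-B(\omega',\omega)+\eta N .
\]
Run the process from $\omega^\circ$ without restarts. By \eqref{eq:key}, $\Psi(\omega(t))+\eta N(\tau-t)$ is a nonnegative supermartingale for $t\le\tau$. For each $x$ we have $\theta\Psi\ge\beta_x-1-\log\beta_x\ge\beta_x/2-1$. By Ville's inequality, the threshold $N^{60}$ is crossed within $\tau$ slots with probability at most
\[
\frac{\theta\eta N\tau}{N^{60}/2-1}\le\frac{5\cdot10^4\,N\log N}{N^{60}/2-1}\le\frac12 .
\]
Each restart returns the state to $\omega^\circ$, so (iii) follows.
\end{proof}

\subsection{Realizing the stock with recent tokens}\label{sec:real}

Divide time into \emph{frames} of $T$ slots, and let $F_k$ be the total traffic of frame $k\ge1$. We measure how atypical the frame is by
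\[
\Xi_k=\max\Big\{\text{largest eigenvalue of }\tfrac T2L_\lambda-L_{F_k},\ \ \|\partial F_k\|_\infty-2T\Big\}.
\]
The $\Xi_k$ are i.i.d. They are nonnegative, since Laplacians vanish on constant vectors.

\begin{lemma}\label{lem:frame}
We have $\E e^{\Xi_k/(2K)}\le2N$. Moreover, $\frac T2\TV_\lambda(f)\le\TV_{F_k}(f)+\Xi_k\|f\|_1$ for all $f$.
\end{lemma}

\begin{proof}
If $a$ is the matrix of one source in one slot, then $X=L_a/(2K)$ satisfies $0\preceq X\preceq I$. So $e^{-X}\preceq I-X/2$, and $\log\E e^{-X}\preceq-\E X/2$. By (F4),
\[
\E\operatorname{tr}\exp\Big(\frac{TL_\lambda/2-L_{F_k}}{2K}\Big)\le N .
\]
For each port, $\E e^{(\partial F_k)_x/(2K)}\le e^{T/K}$, because $e^y\le1+2y$ on $[0,1]$. Adding these bounds proves the first claim.

For an indicator vector $f$, we have $\TV_w(f)=\ip f{L_wf}$ and $\|f\|_1=\|f\|_2^2$, so the second claim holds. For general $f$, integrate over the sets $\{f>s\}$ and $\{f<-s\}$ with $s>0$.
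\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $Q(t)=0$ for $t\le0$. Quantities with frame index $0$ are zero.

\para{1. The policy.} Let $\bar Q_k=\frac12(Q(kT)+Q((k-1)T))$. By Lemmas~\ref{lem:virtual}(i) and~\ref{lem:frame},
\[
\ip{\chi\partial\bar Q_k}f\le\tfrac12\TV_{F_k}(f)+\tfrac12\Xi_k\|f\|_1 .
\]
By (F3), there is $Y$ with $|Y|\le F_k/2$ and $\|\partial Y-\partial\bar Q_k\|_\infty\le\Xi_k/2$. Round $F_k/2+Y$ by (F2). We obtain an integer matrix $H_k$ with
\begin{equation}\label{eq:hold}
0\le H_k\le F_k,\qquad\big\|\partial H_k-\partial(F_k/2+\bar Q_k)\big\|_\infty\le\Xi_k/2+1 .
\end{equation}
At time $kT$, the policy holds back the tokens $H_k$ of the frame that has just ended. It releases \emph{round} $k$, which consists of the other tokens of this frame and the tokens held back last time:
\[
S_k=H_{k-1}+F_k-H_k .
\]
Rounds are sent in order. By (F1), round $k$ takes $\ell_k=\|\partial S_k\|_\infty$ slots. Every token of frame $k$ belongs to round $k$ or round $k+1$.

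\para{2. The length of a round.} Let $r_k$ be the number of restarts in frame $k$. Then
\[
\partial\big(F_k+Q((k-1)T)-Q(kT)\big)\le(1-\eps/2)T+2Tr_k+\Xi_k .
\]
If $r_k=0$, this is Lemma~\ref{lem:virtual}(ii) summed over the frame. Otherwise it holds because the left side is at most $2T+\Xi_k+T/2$. Average this bound over frames $k-1$ and $k$. The left side becomes $\partial(F_{k-1}/2+F_k/2+\bar Q_{k-1}-\bar Q_k)$, so \eqref{eq:hold} gives
\[
\ell_k\le(1-\eps/2)T+2+(\Xi_{k-1}+\Xi_k)+T(r_{k-1}+r_k).
\]

\para{3. The wait for earlier rounds.} Round $k$ ends at time
\begin{equation}\label{eq:finish}
t_k=(k+1)T+\max_{1\le m\le k}\ \sum_{j=k-m+1}^k(\ell_j-T).
\end{equation}
Since $\eps T\ge8$ and $m\ge(m+1)/2$, the sum is at most
\begin{equation}\label{eq:sums}
2\sum_{j=k-m}^k\Big(\Xi_j-\frac{\eps T}{32}\Big)+2T\sum_{j=k-m}^k\Big(r_j-\frac\eps{32}\Big).
\end{equation}
By Lemma~\ref{lem:frame}, $\E e^{(\Xi_j-\eps T/32)/(2K)}\le1$. So by Ville's inequality, the maximum over $m$ of the first sum has mean at most $2K$.

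Suppose that the second sum is positive and counts $r$ restarts. Then these lie in the last $32rT/\eps\le r\tau/8$ slots up to time $kT$. Fix $r$, and consider the first restart in this window, which is a stopping time. At most $r/8$ of the next $r-1$ gaps between restarts can exceed $\tau$. By Lemma~\ref{lem:virtual}(iii), this has probability at most
\[
\Pr\big(\mathrm{Bin}(r-1,\tfrac12)\le r/8\big)\le Ce^{-cr}.
\]
So the maximum of the second sum in \eqref{eq:sums} has mean at most $\sum_rCre^{-cr}=O(1)$. We conclude that $\E t_k\le kT+O(T)$.

\para{4. The delay of a batch.} Condition on a batch of frame $k$. It is complete by time
\[
t_{k+1}\le t_{k-1}+2T+\ell_k+\ell_{k+1}.
\]
The time $t_{k-1}$ is independent of the batch. Also $\ell_k+\ell_{k+1}\le2\|\partial(F_{k-1}+F_k+F_{k+1})\|_\infty$. The batch adds at most $K$ to any load, and all other traffic is independent of it. So the conditional mean of $\ell_k+\ell_{k+1}$ is at most $2K+6(2T+\E\Xi_1)=O(T)$. The expected delay is therefore $O(T)=O(K\log n/\eps)$.
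\end{proof}

\takeaway{2}{Frames of length $O(K\log n/\eps)$ suffice if a suitable part of each frame is held for one more round. Correlation contributes one logarithm and the slowest port contributes another. The two add and do not multiply.}

\section{Heterogeneous Clusters and Colocated Models}\label{sec:hetero}

Suppose that GPU $i$ can send $b_i$ tokens and receive $b_i$ tokens per slot, where $b_i$ is a positive integer. For example, bandwidths of $100$, $80$, $50$ and $40$ Gbps correspond to $b_i=10,8,5,4$. Fix a deployment of any number of models, and treat each model as a source. Models with correlated traffic are merged into one source. Let
\[
\rho=\max_i\ \frac1{b_i}\max\Big\{\sum_j\lambda_{ij},\ \sum_j\lambda_{ji}\Big\}.
\]

\begin{corollary}
Suppose that every batch puts at most $Kb_i$ tokens on each port of GPU $i$. If $\rho<1$, some online policy gives every batch expected delay $O(K\log(\sum_ib_i)/(1-\rho))$. If $\rho>1$, every policy has infinite backlog.
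\end{corollary}

\begin{proof}
Split each port of GPU $i$ into $b_i$ unit ports. Deal the tokens of each batch to these cyclically, starting from a uniformly random one. This gives a $(K,1-\rho)$-workload on $\sum_ib_i$ GPUs, to which Theorem~\ref{thm:main}(a) applies. If $\rho>1$, some port receives work faster than it can serve it.
\end{proof}

The quantity $\rho$ is the bottleneck load of Li et al.~\cite{aurora}, evaluated on the mean matrix. For two models on a homogeneous cluster, their bottleneck matching finds the pairing of experts that minimizes it.

\takeaway{3}{On a given cluster, the guarantee depends on the deployment only through $\rho$ and $K$.}

\section{Backlog in Heavy Traffic}\label{sec:backlog}

For the backlog, only the total size of the stock matters. We outline the proof of Theorem~\ref{thm:backlog}(a) here and give it in full in Appendix~\ref{app}.

Route the noise of each slot electrically, and let this flow fade linearly over $\tau\approx K/\eps^2$ slots. The fading adds a load of order $\eps$ to each port. By Lemma~\ref{lem:entropy} and Cauchy--Schwarz, the accumulated flow has expected total size $O(n\sqrt{\tau K\log n})=O(Kn\sqrt{\log n}/\eps)$. This flow is signed, whereas real queues are nonnegative. Each pair therefore keeps a safety stock, which costs the remaining factor $\sqrt{\log\log n}$.

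\section{Lower Bounds}\label{sec:lower}

Both constructions use one source, which is active in each slot with probability $q=2(1-\eps)/K$. Note that $1\le qK\le2$.

\para{Q1: Can batches finish faster?} Not in general, even when the links are disjoint.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
When the source is active, each GPU $j$ independently sends $K$ tokens to GPU $j+1\pmod n$ with probability $1/2$. Consider the last $\tau$ slots before a time $t\ge\tau$, and let $M$ be the number of active slots among them. Link $j$ receives $\frac K2(M+Y_j)$ tokens, where, given $M$, the $Y_j$ are independent sums of $M$ random signs.

We use the standard estimate $\E[\max_jY_j\mid M]\ge c\sqrt{M\log n}$ for $M\ge\log n$. For all $M$, this conditional mean is nonnegative. If $q\tau\ge\max(8,2\log n)$, Chebyshev's inequality gives $M\ge q\tau/2\ge\log n$ with probability at least $1/2$. A link sends at most $\tau$ tokens in the window. So the longest queue at time $t$ has mean at least
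\[
c_1\sqrt{K\tau\log n}-\eps\tau
\]
for an absolute constant $c_1>0$.

Take $\tau=\lceil c_1^2K\log n/(4\eps^2)\rceil$. For $\eps$ below an absolute constant, the condition on $q\tau$ holds, and the bound is at least $c_1^2K\log n/(8\eps)$. Each batch contributes at most $K$ tokens to a queue. So the expected number of unfinished batches is at least $c_1^2\log n/(8\eps)$. Batches arrive at rate at most $2/K$, and the claim follows.
\end{proof}

\para{Q2: Must correlation increase the backlog?} It must. The following workload lives on a hypercube.

\begin{proof}[Proof of Theorem~\ref{thm:backlog}(b)]
Let $d=\lfloor\log_2n\rfloor$, and label $m=2^d$ of the GPUs by the points of $\{\pm1\}^d$. When active, the source picks a coordinate $i$ and a sign $s$ uniformly. Every GPU $x$ with $x_i=s$ then sends $K$ tokens to its neighbor across coordinate $i$. Each port of these GPUs has mean load $1-\eps$, and each positive rate equals $(1-\eps)/d$.

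Let $X(t)$ be the number of waiting tokens. Put $\tau=\lceil K/(256\eps^2)\rceil$, and fix a window $(t,t+\tau]$. Let $z_i$ be the sum of the signs drawn for coordinate $i$ in the window. At GPU $x$, the arrivals to the sending port exceed those to the receiving port by $K\ip zx$. Let $\sigma\in\{\pm1\}^d$ be a sign vector of $z$, and set
\[
\varphi(x)=\tfrac12\operatorname{clip}\ip\sigma x,
\]
where $\operatorname{clip}$ truncates to $[-\sqrt d,\sqrt d]$.

The values of $\varphi$ at the two ends of a token differ by at most $1$. So at any time, the sum over $x$ of $\varphi(x)$ times the difference between the two port queues of $x$ has absolute value at most $X$. Let $J$ be the total number of idle slots of the $m$ senders in the window. The $m$ receivers have the same total. The queue of a port changes by its arrivals, minus $\tau$, plus its idle slots. Since $|\varphi|\le\sqrt d/2$, on every sample path
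\begin{equation}\label{eq:cube}
K\sum_x\varphi(x)\ip zx\le X(t)+X(t+\tau)+\sqrt d\,J .
\end{equation}

We now bound the left side. Let $Y$ be a sum of $d$ random signs. From $y\operatorname{clip}(y)\ge y^2-4y^4/(27d)$ and $\E Y^4\le3d^2$, we get $\E[Y\operatorname{clip}Y]\ge d/2$. By symmetry between coordinates, the left side of \eqref{eq:cube} is at least $Km\|z\|_1/4$. Each $z_i$ has variance $v=q\tau/d\ge1$ and fourth moment at most $v+3v^2\le4v^2$. H\"older's inequality gives $\E|z_i|\ge\sqrt v/2$. So the left side has mean at least $m\sqrt{K\tau d}/8$.

On the right side, $\E J=m\eps\tau+\E X(t+\tau)-\E X(t)$. Assume that the backlog $\bar X$ is finite, and average \eqref{eq:cube} over $t$. The difference $\E X(t+\tau)-\E X(t)$ telescopes, and its average tends to zero along a subsequence. Thus
\[
2\bar X\ge m\sqrt d\,\Big(\frac{\sqrt{K\tau}}8-\eps\tau\Big)\ge\frac{Km\sqrt d}{512\,\eps}.
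\]
Since $m>n/2$, the claim follows.
\end{proof}

By (F5), each port of this workload would have mean queue $O(K/\eps)$ if it were served in isolation. The factor $\sqrt{\log n}$ thus comes from the need to serve both ends of a token together.

\section{Related Work}

\para{All-to-all scheduling for MoE.} We take the big-switch model and the question of minimum time from Li et al.~\cite{aurora}. Their theorem for one matrix on a homogeneous cluster is a form of (F1), which we use inside each round. Cohen et al.~\cite{incast} study rate-based scheduling for MoE and review methods that decompose a given demand matrix.

\para{Queue-size scaling.} Shah, Tsitsiklis and Zhong~\cite{stz} asked whether backlog $O(n/\eps)$ is achievable under independent arrivals. It is achievable when $\eps$ is polynomially small in $n$~\cite{swz,ms}. Frame-based scheduling with logarithmic delay is due to Neely, Modiano and Cheng~\cite{nmc}. Xu and Zhong~\cite{xz} and Ameen and Wang~\cite{aw} lower the exponent of $1/\eps$ by serving a balanced part of recent traffic and deferring the rest. Our rounds share that idea, but the deferred part is chosen by feedback. Ameen and Wang state the conjecture up to logarithmic factors. Theorem~\ref{thm:main}(a) gives that form for all rate matrices, with a single factor $\log n$.

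\para{Correlated arrivals and coflows.} Our batches are coflows. The closest work on their delay is by Liang and Modiano~\cite{lm}, who found the order $\log n$ at fixed load with a policy that clears one frame at a time. Hurtado-Lange and Maguluri~\cite{hm} analyze MaxWeight in heavy traffic with correlated arrivals. Liang, Tang and Xu~\cite{ltx} bound queue peaks over finite horizons with dependent arrivals.

\para{Techniques.} Bounding gradients of a heat kernel by entropy growth is an established device~\cite{bdky}. Lemma~\ref{lem:entropy} is a relative of the localization of electrical flows of Schild, Rao and Srivastava~\cite{srs}. We recall that Gurel-Gurevich, Nachmias and Sachdeva sharpened that result by a heat-kernel entropy argument of the same kind. The update \eqref{eq:update} and its potential follow mirror descent~\cite{ny} and its use in online algorithms~\cite{bcn}. To our knowledge, Lemma~\ref{lem:weights} and the joint regularizer $R$ are new.

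\section{Conclusion}

The optimal worst-case delay of a stream of random all-to-all exchanges is $\Theta(K\log n/(1-\rho))$, with no assumption on the correlations within a batch. The worst-case backlog in heavy traffic carries a factor $(\log n)^{1/2+o(1)}$ that is absent under independent arrivals.

Several questions remain. Our two backlog bounds differ by $\sqrt{\log\log n}$, and the upper one requires $\eps$ to be small in terms of the instance. The constants in Theorem~\ref{thm:main} are large, so it is a scaling law and not yet a practical scheduler. Finally, we treat a communication stage with independent external batches. In a deep model, the departures of one layer form the arrivals of the next, and we have not analyzed this dependence.

\appendix
\section{Proof of Theorem~\ref{thm:backlog}(a)}\label{app}

We pad as in \S\ref{sec:prereq} and consider only pairs with $\lambda_e>0$. In this appendix,
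\[
\eta=\eps/18,\qquad\tau=\lceil4K/\eta^2\rceil,\qquad T=\lceil8/\eps\rceil .
\]
For the virtual process only, we extend $A(t)$ to $t\le0$ by simulated independent copies.

\para{1. The virtual stock.} Let $\phi(t)=L_\lambda^+G(t)$, and define
\[
Z_e(t)=\lambda_e\sum_{j=0}^{\tau-1}\Big(1-\frac j\tau\Big)\nabla_e\phi(t-j),\qquad
p(t)=\frac1\tau\sum_{j=1}^\tau\partial\big(A(t-j)-\lambda\big).
\]
Since $L_\lambda\phi=G$, we have $\partial(A-\Delta Z)=\partial\lambda+p$. Starting from zero at time $0$, put
\[
P_e(t)=\big(P_e(t-1)+\Delta Z_e(t)-\eta\lambda_e\big)^+,\qquad
d_x(t)=\big(d_x(t-1)+|p_x(t)|-\eta\big)^+ .
\]
Let $Q_{uv}=P_{uv}+4\lambda_{uv}(d_u+d_v)\ge0$. We have $\Delta P\ge\Delta Z-\eta\lambda$ and $\Delta d_x\ge|p_x|-\eta$. As in \eqref{eq:load},
\begin{equation}\label{eq:load2}
\partial(A-\Delta Q)\le1-\eps+9\eta=1-\eps/2 .
\end{equation}

\para{2. The size of the stock.} We have $\E p_x^2\le K/\tau\le\eta^2/4$, and values of $p$ spaced $\tau$ apart are independent. So (F5) gives $\E d_x\le K/\eta$.

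Fix $e$, and put $R=R_e=\max\{1,(\E(\nabla_e\phi)^2/K)^{1/2}\}$ and $s=R\sqrt{K\tau}$. Then $\eta\tau\ge s/R$. Unrolling the recursion for $P_e$ and using $\E Z_e=0$, we get
\[
\E P_e(t)\le\E\sup_{j\ge0}\big(-Z_e(t-j)-\eta\lambda_ej\big)\le\lambda_es\ \E\sup_{i\ge0}\Big(Y_i-\frac iR\Big),
\]
where $Y_i=\max_{i\tau\le j<(i+1)\tau}|Z_e(t-j)|/(\lambda_es)$.

For these $j$, the value $Z_e(t-j)/\lambda_e$ is an average of sums of $\nabla_e\phi$ over intervals inside one block of $2\tau$ slots. So $sY_i$ is at most twice the largest absolute prefix sum over that block. The block has total variance at most $2s^2$. The term of one source in one slot is centered and bounded by some $M=M(n,K,\lambda_0)$. Let $y_0=\sqrt{18\log(2R)}\le4R$. If $\eps$ is so small that $\tau\ge16M^2$, then $My_0\le s$. Bernstein's maximal inequality then gives, for $y\ge y_0$,
\[
\Pr(Y_i\ge y)\le2\exp\Big(-\frac{y^2}{16+4My/(3s)}\Big)\le2e^{-yy_0/18}.
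\]
Consequently
\[
\E\sup_i\Big(Y_i-\frac iR\Big)\le y_0+\sum_{i\ge0}\E\Big(Y_i-y_0-\frac iR\Big)^+\le y_0+\frac{18}{Ry_0}\sum_{i\ge0}e^{-iy_0/(18R)}\le y_0+C .
\]
Thus $\E P_e\le C(K/\eps)\lambda_eR_e\sqrt{\log(2R_e)}$.

We have $\sum_e\lambda_e\le N$, and Lemma~\ref{lem:entropy} gives $\sum_e\lambda_eR_e^2\le N+N\log N$. Split the pairs according to whether $R_e\le\sqrt{\log N}$, and use that $\sqrt{\log(2R)}/R$ decreases for $R\ge1$. This yields
\begin{equation}\label{eq:stock}
\sum_e\E Q_e(t)\le\frac{CKN\sqrt{\log N\log\log N}}\eps .
\end{equation}

\para{3. The policy.} Use frames of $T$ slots, with traffic $F_k$. Let $\hat Q_k$ be a rounding of $Q(kT)$ by (F2). Starting from $H_0=0$, hold back $H_k=\min(\hat Q_k,H_{k-1}+F_k)$, and release the round
\[
S_k=H_{k-1}+F_k-H_k\le\big(\hat Q_{k-1}+F_k-\hat Q_k\big)^+ .
\]
For $e=(u,v)$, the recursions show that $(\hat Q_k-\hat Q_{k-1})_e$ is at most
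\[
J_{e,k}=2+\max_{(k-1)T\le t\le kT}\big(Z_e(kT)-Z_e(t)\big)+4\lambda_e\sum_{t\text{ in frame }k}\big(|p_u(t)|+|p_v(t)|\big).
\]
Let $\zeta_k=\sum_e(J_{e,k}-(F_k)_e)^+$. By \eqref{eq:load2}, the length of round $k$ satisfies
\[
\ell_k\le(1-\eps/2)T+2+\zeta_k\le T-2+\zeta_k .
\]

Fix $n$, $K$ and $\lambda_0$, and let $\eps\to0$. Apply Bernstein's inequality to $F_k$, to the sums of $\nabla_e\phi$ over intervals of the frame, and to the averages over $\tau$ slots that occur in $\Delta Z$ and $p$. Outside an event of probability $e^{-\Omega(1/\eps)}$, we get $J_{e,k}\le\lambda_eT/2\le(F_k)_e$ for all $e$, and hence $\zeta_k=0$. The fourth moment of $\zeta_k$ is at most polynomial in $1/\eps$. So $\E\zeta_k^2$ tends to zero faster than any power of $\eps$.

The $\zeta_k$ are identically distributed, and $\zeta_k$ depends only on the last $\tau+T$ slots. Apply (F5) to $\zeta_k-2$, with $m=\lceil\tau/T\rceil+1$. With \eqref{eq:finish}, this gives $\E t_k\le(k+1)T+1$ for all sufficiently small $\eps$.

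At a time in $[kT,(k+1)T)$, a waiting token is in $H_k$, or arrived after $kT$, or belongs to a released round. The expected numbers of these three kinds are at most $\sum_e\E Q_e(kT)+N$, $NT$ and $N(T+1)$, respectively. Together with \eqref{eq:stock} and $N\le4n$, this proves the theorem. \qed

\end{document}
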